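# Shared Perturbations for Online Learning: The Optimal Regret at Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow the Perturbed Leader is made oracle-efficient by letting all actions share a few random weights. We determine the cost of this sharing. With $K$ experts, $r$ weights and $T$ rounds, the best possible regret is
$$\Theta\Big(\sqrt{T\,r\,(K^{2/r}-1)}\Big).$$
The constants are universal, and the result holds whenever this quantity is at most $T/\lceil\log K\rceil$. The lower bound covers every loss-independent choice of loadings, offsets and weight distribution, even if all three change in each round. Thus one shared weight gives regret $\Theta(K\sqrt T)$, and $\Theta(\log K)$ weights are necessary and sufficient for the minimax rate. For non-convex Lipschitz losses on $[0,1]^d$ and $r\le d$, the smallest possible sum of regret and perturbation magnitude is of order $T^{1-r/(2d)}$.

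## 1 INTRODUCTION

In prediction with expert advice, a learner selects one of $K$ experts in each of $T$ rounds and competes with the best expert in hindsight. The minimax regret is $\Theta(\sqrt{T\log K})$ [8]. Follow the Perturbed Leader (FTPL) [11, 12] attains this rate by giving each expert an independent random bonus and selecting the leader.

Independent bonuses are too expensive when the experts are exponentially many and are reached through an optimization oracle. Oracle-efficient algorithms therefore form every bonus as a linear combination of a few random weights. Kalai and Vempala [12] use one weight per coordinate of a linear problem. Syrgkanis et al. [19] attach weights to a small set of synthetic examples. Agarwal et al. [2] and Suggala and Netrapalli [18] use $d$ weights for non-convex losses in $d$ dimensions. Recent works also study anisotropic [22] and adaptive [21] Gaussian perturbations. In stochastic bandits, sharing can be taken to its extreme: Vaswani et al. [20] obtain near-optimal regret with one random confidence level for all arms.

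Dudík et al. [9] formalized shared perturbations as Generalized FTPL. They prove regret $O(r\sqrt T/\delta)$ for a loading matrix in $[0,1]^{K\times r}$ whose rows are distinct and whose distinct entries in each column are at least $\delta$ apart. Placing the rows on a grid gives $O(rK^{1/r}\sqrt T)$. This bound is polynomial in $K$ for fixed $r$, and no choice of $r$ makes it minimax optimal. We know of no lower bound for this family beyond the one that holds for all algorithms. It has therefore been open what regret $r$ weights can achieve, and even whether one well-designed weight can be minimax optimal.

### 1.1 CONTRIBUTION

Logarithms are natural. For $K\ge2$ and $r\ge1$, write
$$\kappa=r(K^{2/r}-1),\qquad\text{so that}\qquad 2\log K\le\kappa\le\min\{rK^{2/r},\,2K^{2/r}\log K\}.\tag{1}$$

In Section 2, we show that Gaussian weights give regret $O(\sqrt{T\kappa})$. For $r\le\log K$, this improves the bound obtained from [9] by a factor of $\sqrt r$. The proof uses standard smoothing tools.

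In Section 3, we prove our main result, a matching lower bound for arbitrary weights. The proof rests on a dichotomy. Either the learner mostly selects from a small set of experts, which the adversary can penalize, or it often faces near ties, which alternating losses can exploit.

In Section 4, we apply the same method to non-convex Lipschitz losses. With perturbations of the usual magnitude $O(\sqrt T)$, regret $O(\sqrt T)$ requires all $d$ of the weights used in [18].

**Table 1: FTPL for $K$ experts and large $T$**

| PERTURBATION | WEIGHTS | REGRET |
|---|---|---|
| Independent [12] | $K$ | $O(\sqrt{T\log K})$ |
| Uniform weights, grid loadings [9] | $r$ | $O(rK^{1/r}\sqrt T)$ |
| **Gaussian weights [Corollary 3]** | $r$ | $O\big(\sqrt{Tr(K^{2/r}-1)}\big)$ |
| **Any weights and loadings [Theorem 9]** | $r$ | $\Omega\big(\sqrt{Tr(K^{2/r}-1)}\big)$ |

## 2 WARM-UP: GAUSSIAN WEIGHTS

### 2.1 PRELIMINARIES

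An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$, the learner selects $I_t\in[K]$ and then observes $\ell_t$. Let $L_t=\sum_{s\le t}\ell_s$. The *regret* of an algorithm is the supremum, over loss sequences, of
$$\mathbb E\sum_{t=1}^T\ell_t(I_t)-\min_iL_T(i).$$

**Definition 1 (Rank-$r$ FTPL).** Before the game, the learner fixes offsets $b_t(i)\in\mathbb R$, loadings $\Gamma_t(i)\in\mathbb R^r$, and a joint distribution for the weights $\alpha_1,\dots,\alpha_T\in\mathbb R^r$. In round $t$, it selects
$$I_t\in\arg\max_i\{Z_t(i)-L_{t-1}(i)\},\qquad Z_t(i)=b_t(i)+\langle\Gamma_t(i),\alpha_t\rangle .$$
Ties may be broken by any online rule. We denote by $\mathcal R_r(K,T)$ the infimum of the regret over these algorithms.

The weights need not be independent, have a density, or have finite moments.

**Relation to oracles:** Suppose that $b_t=0$ and that each coordinate of $-\Gamma_t(\cdot)$ is the loss on a synthetic example. Then $I_t$ is computed by one call to a weighted loss minimizer on the history and $r$ synthetic examples. We allow all loadings, so the lower bound applies whichever examples an oracle accepts.

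**The two restrictions:** The question becomes trivial without either linearity or independence from the losses. A nonlinear function of one real number can encode $K$ independent bonuses. If the weights may depend on past losses, the learner can place the loadings on a circle and select any expert $i$ by taking $\alpha_t$ to be a large multiple of $\Gamma_t(i)$. Rank two then imitates every algorithm.

### 2.2 REGRET OF GAUSSIAN WEIGHTS

> **Algorithm 1: FTPL with Shared Gaussian Weights**
>
> **Input:** distinct loadings $\Gamma(1),\dots,\Gamma(K)\in\mathbb R^r$ and $\eta>0$.
>
> Draw $\alpha\sim\mathcal N(0,I_r)$.
>
> **For** $t=1,\dots,T$: select $I_t=\arg\max_i\{\eta\langle\Gamma(i),\alpha\rangle-L_{t-1}(i)\}$ and observe $\ell_t$.

We use the smoothed potential of Abernethy et al. [1]. Stability is measured in the metric induced by the Gaussian perturbation, as in Block et al. [6].

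**Theorem 2.** *Assume that $\|\Gamma(i)\|_2\le B$ and $|\ell_t(i)-\ell_t(j)|\le\|\Gamma(i)-\Gamma(j)\|_2$ for all $i,j,t$. Let $w=B\sqrt r$. The expected regret of Algorithm 1 is at most $\eta w+Tw/(2\eta)$.*

*Proof.* Define $\Phi(L)=\mathbb E\max_i\{\eta\langle\Gamma(i),\alpha\rangle-L(i)\}$ and its smooth version
$$\Phi_\beta(L)=\beta^{-1}\,\mathbb E\log\sum_ie^{\beta(\eta\langle\Gamma(i),\alpha\rangle-L(i))}.$$
Let $p$ be the probability vector proportional to the summands, and let $\mu(\alpha)=\sum_ip_i\Gamma(i)$. Differentiation gives
$$\operatorname{div}\mu=\frac{\beta\eta}{2}\sum_{i,j}p_ip_j\|\Gamma(i)-\Gamma(j)\|_2^2.$$
At any $L$, the second derivative of $\Phi_\beta$ in direction $\ell_t$ is
$$\frac\beta2\,\mathbb E\sum_{i,j}p_ip_j(\ell_t(i)-\ell_t(j))^2\le\frac{\mathbb E\operatorname{div}\mu}{\eta}=\frac{\mathbb E\langle\alpha,\mu(\alpha)\rangle}{\eta}\le\frac w\eta .$$
The equality is Gaussian integration by parts. Apply Taylor's theorem and let $\beta\to\infty$. The maximizer is almost surely unique because the loadings are distinct, so
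$$\mathbb E\,\ell_t(I_t)\le\Phi(L_{t-1})-\Phi(L_t)+w/(2\eta).$$
Sum over $t$, and use $\Phi(0)\le\eta w$ and $\Phi(L_T)\ge-\min_iL_T(i)$. ∎

**Corollary 3 (Upper Bound).** *For all $K\ge2$ and $r,T\ge1$, we have $\mathcal R_r(K,T)\le\sqrt{10\,T\kappa}$.*

*Proof.* Take a maximal set of points with pairwise distances at least 1 in the ball of radius $K^{1/r}$. The unit balls around these points cover that ball, so there are at least $K$ points. Use $K$ of them as loadings, with $\eta=\sqrt{T/2}$. Theorem 2 gives regret at most $\sqrt{2TrK^{2/r}}$.

If $r\le2\log K$, then $rK^{2/r}\le\frac e{e-1}\kappa$. Otherwise use only $r'=\lceil2\log K\rceil$ weights, for which $r'K^{2/r'}\le e(2\log K+1)\le5\kappa$. ∎

## 3 ARBITRARY WEIGHTS

### 3.1 PRELIMINARIES

We first consider a general algorithm that selects a maximizer of $Y_t-L_{t-1}$. Here the random vectors $Y_t\in[-\infty,\infty)^K$ do not depend on the losses, and each has at least one finite coordinate. Infinite coordinates are needed only in Section 4. The standard facts used below are stated in Appendix A.

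**Definition 4 (Confinement).** Let $\varepsilon>0$. Expert $i$ is *$\varepsilon$-dominant* in a vector $y$ if
$$e^{y(i)/\varepsilon}>\sum_{j\ne i}e^{y(j)/\varepsilon}.$$
Round $t$ is *$\varepsilon$-confined* if, for every $L\in\mathbb R^K$, there is a set $J\subseteq[K]$ with $|J|\le K/4$ and
$$\mathbb P(\text{some }i\notin J\text{ is }\varepsilon\text{-dominant in }Y_t-L)\le1/8 .$$

We show that confinement forces regret, and then that low rank forces confinement.

### 3.2 A GENERAL LOWER BOUND

**Theorem 5.** *Let $K\ge4$. If at least $T/4$ rounds are $\varepsilon$-confined, then the regret is at least*
$$\frac{T}{256(8\varepsilon+1)}-9\varepsilon\log K-3 .$$

*Proof.* Call the learner's loss minus the average loss of the experts its *excess*. We construct a random loss sequence, independent of the learner's randomness, with large expected total excess. This suffices because the best expert is at least as good as the average.

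**An auxiliary game.** Draw independent standard Gumbel variables $\zeta_1,\dots,\zeta_K$ and independent uniform signs $\sigma_1,\dots,\sigma_K$. Let $v$ be the vector $-\varepsilon\zeta-\sigma/8$, shifted by a multiple of $\mathbf 1$ so that $\min_iv_i=0$.

In the auxiliary game, the cumulative loss starts at $v$, and the losses $\tilde\ell_t$ lie in $[0,1/2]^K$. We maintain the invariant that the cumulative loss before round $t$ equals, up to a multiple of $\mathbf 1$,
$$G_t-\varepsilon\zeta-e_t\sigma/8,$$
where $G_t\in\mathbb R^K$ and $e_t\in\{\pm1\}$ are *deterministic*. Initially $G_1=0$ and $e_1=1$.

Put $S_t=Y_t-G_t+\varepsilon\zeta$. The learner selects the almost surely unique maximizer $\tilde I_t$ of $S_t+e_t\sigma/8$. Let $I_t^0$ maximize $S_t$, and let $g_t$ be the gap between the two largest coordinates of $S_t$. Define the deterministic number
$$\pi_t=\mathbb P(g_t<1/4).$$

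We first relate $\pi_t$ to dominance. Condition on $Y_t$, and let $p$ be the probability vector with $p_i\propto e^{(Y_t(i)-G_t(i))/\varepsilon}$. Applying Fact B after lowering coordinate $i$ by $1/4$ gives
$$\mathbb P(I_t^0=i,\ g_t\ge1/4\mid Y_t)=\frac{p_i}{p_i+(1-p_i)e^{1/(4\varepsilon)}} .$$
If $i$ is not dominant, then $p_i\le1/2$ and the denominator is at least $1+1/(8\varepsilon)$. Subtract from $\mathbb P(I^0_t=i\mid Y_t)=p_i$, sum over these $i$, and take expectations. This gives
$$\pi_t\ge\frac{\mathbb P(I_t^0\text{ is not }\varepsilon\text{-dominant in }Y_t-G_t)}{8\varepsilon+1}.\tag{2}$$

In a round that is not confined, set $\tilde\ell_t=0$ and keep $G_t$ and $e_t$ unchanged. In a confined round there are two cases.

**Case 1: $\pi_t\ge\frac1{8(8\varepsilon+1)}$.** Set $\tilde\ell_t=(\mathbf 1+e_t\sigma)/4$. The invariant holds with $G_{t+1}=G_t$ and $e_{t+1}=-e_t$.

Call $i$ *favored* if $e_t\sigma_i=1$. Favored experts lose $1/2$ and the others lose 0. The learner selects a favored expert if $I_t^0$ is favored. It also does so if $I_t^0$ is not favored, the runner-up in $S_t$ is favored, and $g_t<1/4$. Since $\sigma$ is independent of $S_t$, these disjoint events have probabilities $1/2$ and $\pi_t/4$. The expected excess is therefore at least
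$$\frac12\Big(\frac12+\frac{\pi_t}4\Big)-\frac14\ge\frac1{64(8\varepsilon+1)} .$$

**Case 2: $\pi_t<\frac1{8(8\varepsilon+1)}$.** Let $J$ be the set in Definition 4 for $L=G_t$, and set $\tilde\ell_t=\frac12\mathbf 1_J$. The invariant holds with $G_{t+1}=G_t+\tilde\ell_t$ and $e_{t+1}=e_t$. Each of the following events has probability at most $1/8$:

- $I_t^0$ is not dominant in $Y_t-G_t$, by (2);
- an expert outside $J$ is dominant in $Y_t-G_t$, by confinement;
- $g_t\le1/4$, since this event has probability $\pi_t$.

Outside these events, $\tilde I_t=I_t^0\in J$. The expected excess is at least $\frac12(\frac58-\frac14)=\frac3{16}$.

Summing over the confined rounds, the expected total excess in the auxiliary game is at least $T/(256(8\varepsilon+1))$.

**Removing the initial loss.** Let $H=\lceil2\max_iv_i\rceil$, which is almost surely positive. In the real game, use
$$\ell_t=\tilde\ell_t+\mathbb 1\{t\le H\}\,v/H\in[0,1]^K.$$
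For $t>H$, the two games have the same losses and cumulative losses, and hence almost surely the same selections. In each earlier round, the real excess is at least $-1$ and the auxiliary excess is at most $1/2$. The total excess thus decreases by at most $3H/2$. By Fact B,
$$\mathbb EH\le1+2\big(\varepsilon(2\log K+1)+1/4\big)\le3/2+6\varepsilon\log K .$$
The claim follows. ∎

### 3.3 ANALYSIS OF LOW-RANK PERTURBATIONS

#### 3.3.1 Counting Dominant Experts

The next lemma supplies the exponent. It packs the sums of weights and loadings, a device due to Minty [14] that also underlies the polytope approximations of Dudley [10] and Bronshtein and Ivanov [7]. Arya et al. [4] prove related counts for coverings of convex bodies.

**Lemma 6 (Packing).** *There is a universal constant $C_0\ge18$ with the following property. Let $W,\varepsilon>0$, let $J$ be finite, and let $\alpha_i,\gamma_i\in\mathbb R^r$ and $m_{ij}\in\mathbb R$. Assume that, for all indices in $J$,*

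1. $|\langle\alpha_i-\alpha_j,\gamma_k-\gamma_l\rangle|\le W$;
2. $m_{ij}+m_{ji}\le\langle\alpha_i-\alpha_j,\gamma_i-\gamma_j\rangle$ *for $i\ne j$;*
3. $\sum_{j\ne i}e^{-m_{ij}/\varepsilon}\le1$.

*Then $|J|\le\big[C_0\big(1+\sqrt{W/(r\varepsilon)}\big)\big]^r$.*

*Proof.* Translate both families so that each contains the origin. Then $|\langle\alpha_i,\gamma_k\rangle|\le W$. Let $Q$ be the convex hull of the points $\pm\alpha_i$ and a small ball around the origin. If the ball is small enough, every $\gamma_k$ lies in $2WQ^\circ$, where $Q^\circ$ is the polar body.

Take the map $A$ from Fact D, and put
$$x_i=\sqrt{2W}A\alpha_i,\qquad y_i=A^{-\top}\gamma_i/\sqrt{2W},\qquad u_i=x_i+y_i .$$
Each of the families $(x_i)$ and $(y_i)$ is covered by $C_M^r$ balls of radius $\sqrt{2W}$. Hence $(u_i)$ is covered by $C_M^{2r}$ balls of radius $3\sqrt W$. By the usual volume bound, it is covered by at most
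$$C_M^{2r}\big(1+6\sqrt{W/(r\varepsilon)}\big)^r$$
balls of radius $\sqrt{r\varepsilon}$.

If $i\ne j$ and $u_i,u_j$ lie in the same small ball, then
$$m_{ij}+m_{ji}\le\langle x_i-x_j,y_i-y_j\rangle\le\tfrac14\|u_i-u_j\|_2^2\le r\varepsilon .$$
By convexity, $e^{-m_{ij}/\varepsilon}+e^{-m_{ji}/\varepsilon}\ge2e^{-r/2}$. Suppose that a small ball contains $u_i$ for $k$ indices. Summing over pairs and using condition 3 gives $k(k-1)e^{-r/2}\le k$. Thus $k\le1+e^{r/2}\le3^r$, and the lemma holds with $C_0=18C_M^2$. ∎

#### 3.3.2 Size of the Perturbation

Lemma 6 requires a bound on size, which Definition 1 does not assume. We derive one from the regret itself. Fix a rank-$r$ algorithm with regret $R$. Then $R\ge1/2$: some expert is selected in round 1 with probability at most $1/2$, and the adversary can give loss 1 to all the others in that round and no losses afterwards.

Write $z_{t,i}(\alpha)=b_t(i)+\langle\Gamma_t(i),\alpha\rangle$. Define the *deficits* and the set of *typical weights* by
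$$\Delta_{t,i}(\alpha)=\max_jz_{t,j}(\alpha)-z_{t,i}(\alpha),\qquad
\mathcal A_t=\Big\{\alpha:\frac1K\sum_i\min\{T/2,\Delta_{t,i}(\alpha)\}\le32R\Big\}.$$

**Lemma 7 (Typical Weights).** *At least $T/4$ rounds satisfy $\mathbb P(\alpha_t\in\mathcal A_t)\ge7/8$.*

*Proof.* Fix an expert $i$ and a round $a$. Use zero losses before round $a$, and from then on give loss 1 to every expert except $i$. In round $t\ge a$, expert $i$ is not selected if $\Delta_{t,i}(\alpha_t)>t-a$. Therefore
$$\sum_{t=a}^T\mathbb P(\Delta_{t,i}(\alpha_t)>t-a)\le R.$$
Sum over $a$ and average over $i$. Since $\sum_{s=0}^{t-1}\mathbb 1\{\Delta>s\}\ge\min\{t,\Delta\}$, we obtain
$$\sum_{t\ge T/2}\mathbb E\,\frac1K\sum_i\min\{T/2,\Delta_{t,i}(\alpha_t)\}\le TR .$$
The outer sum has at least $T/2$ terms, and at most $T/4$ of them exceed $4R$. Apply Markov's inequality to each remaining term. ∎

**Lemma 8 (Low Rank Implies Confinement).** *Let $C_1=96C_0$ and $C_2=(64C_1)^2$. Assume that $K\ge C_1^r$ and $R<T/(2048(r+2))$. Then every round with $\mathbb P(\alpha_t\in\mathcal A_t)\ge7/8$ is $\varepsilon$-confined for*
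$$\varepsilon=\frac{C_2R}{rK^{2/r}} .$$

*Proof.* Fix such a round and drop the index $t$. Fix $L\in\mathbb R^K$. Let $J$ consist of the experts that are $\varepsilon$-dominant in $z(\alpha)-L$ for some $\alpha\in\mathcal A$. It suffices to prove that $|J|\le K/4$.

**Step 1: Removing the truncation.** We peel off spanners repeatedly, as is done with coresets in [3]. Let $n=r+2$ and $q=\lfloor K/(16n)\rfloor$. Since $K\ge C_1^r\ge16n$, we have $q\ge K/(32n)$.

From the vectors $(1,b(i),\Gamma(i))\in\mathbb R^n$, remove $q$ barycentric spanners in succession, each one a spanner of the vectors not yet removed (Fact C). Call their disjoint index sets $B_1,\dots,B_q$. The set $S$ of remaining indices has $|S|\ge15K/16$.

For fixed $\alpha$, the deficit $\Delta_i(\alpha)$ is a linear function of $(1,b(i),\Gamma(i))$, and it is nonnegative for every expert. Hence $\Delta_i(\alpha)\le\sum_{j\in B_l}\Delta_j(\alpha)$ for all $i\in S$ and $l\le q$. Truncation at $T/2$ is subadditive. Averaging over $l$ therefore gives, for $\alpha\in\mathcal A$ and $i\in S$,
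$$\min\{T/2,\Delta_i(\alpha)\}\le\frac1q\sum_{j=1}^K\min\{T/2,\Delta_j(\alpha)\}\le1024nR<T/2 .$$
The truncation is thus inactive on $S$, and
$$\frac1{|S|}\sum_{i\in S}\Delta_i(\alpha)\le\frac{32RK}{|S|}<64R\qquad\text{for all }\alpha\in\mathcal A.\tag{3}$$

**Step 2: Symmetrization.** Subtract from all offsets and loadings their averages over $S$. This changes neither deficits nor dominance. Now $\sum_{i\in S}z_i(\alpha)=0$ for all $\alpha$, so (3) says that $\max_jz_j(\alpha)<64R$ on $\mathcal A$.

Let $V$ be the span of $\{\Gamma(i):i\in S\}$, and let $s=\dim V\le r$. For $i\in S$, the value $z_i(\alpha)$ depends only on the orthogonal projection of $\alpha$ onto $V$. Define
$$P=\{\alpha\in V:z_i(\alpha)\le64R\text{ for all }i\in S\}.$$
This polyhedron is bounded, because the $z_i$ sum to zero over $S$ and their loadings span $V$. Its interior in $V$ contains the projection of the nonempty set $\mathcal A$.

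We claim that, for some $a\in P$, at most $6^s$ translates of the symmetric set $Q=(P-a)\cap(a-P)$ cover $P$. This is trivial if $s=0$. Otherwise we use the averaging argument of Stein [17]. By Fubini's theorem,
$$\int_P\operatorname{vol}\big(P\cap(2a-P)\big)\,da=2^{-s}\operatorname{vol}(P)^2,$$
so some $a$ gives $\operatorname{vol}(Q)\ge2^{-s}\operatorname{vol}(P)$. All sets $x+Q/2$ with $x\in P$ lie in $\frac32P-\frac12a$. A maximal disjoint family of them therefore has at most $6^s$ members. The corresponding sets $x+Q$ cover $P$, which proves the claim.

For $u\in Q$, both $a+u$ and $a-u$ lie in $P$. Hence
$$|\langle\Gamma(i),u\rangle|\le64R-z_i(a)\qquad\text{for all }i\in S.$$
The right-hand sides are nonnegative and have average $64R$. Discard the at most $K/16$ indices for which they exceed $1024R$. The remaining set $S'$ satisfies
$$|S'|\ge7K/8,\qquad|\langle\Gamma(i),u\rangle|\le1024R\quad\text{for all }i\in S',\ u\in Q.\tag{4}$$

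**Step 3: Counting.** For each $i\in J\cap S'$, choose a weight in $\mathcal A$ that makes $i$ dominant, and let $\alpha^{(i)}\in P$ be its projection. Partition $J\cap S'$ into at most $6^r$ classes, according to a translate of $Q$ that contains $\alpha^{(i)}$. Apply Lemma 6 to each class, with the pairs $(\alpha^{(i)},\Gamma(i))$ and
$$m_{ij}=\big(z_i(\alpha^{(i)})-L(i)\big)-\big(z_j(\alpha^{(i)})-L(j)\big).$$

Within a class, $\alpha^{(i)}-\alpha^{(j)}\in2Q$, so (4) gives condition 1 with $W=4096R$. Condition 2 holds with equality, because the offsets and $L$ cancel. Condition 3 follows from dominance.

Our choice of $\varepsilon$ gives $\sqrt{W/(r\varepsilon)}=K^{1/r}/C_1\ge1$. Consequently,
$$|J|\le\frac K8+\Big(\frac{12C_0K^{1/r}}{C_1}\Big)^r=\frac K8+\frac K{8^r}\le\frac K4 .\qquad∎$$

#### 3.3.3 Optimal Regret

**Theorem 9 (Optimal Regret at Rank $r$).** *There is a universal constant $c>0$ such that, for all $K\ge2$ and $r,T\ge1$,*
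$$c\min\{T/\bar r,\sqrt{T\kappa}\}\le\mathcal R_r(K,T)\le\sqrt{10\,T\kappa},\qquad\bar r=\min\{r,\lceil\log K\rceil\}.$$
*In particular, $\mathcal R_r(K,T)=\Theta\big(\sqrt{Tr(K^{2/r}-1)}\big)$ whenever $T\ge\bar r^2\kappa$.*

*Proof.* The upper bound is Corollary 3. If $K<C_1^r$, then (1) gives $\kappa\le2C_1^2\log K$, and the lower bound follows from Fact A.

Assume that $K\ge C_1^r$, so that $\bar r=r$, and fix an algorithm with regret $R$. If $R\ge T/(2048(r+2))$, we are done. Otherwise Lemmas 7 and 8 allow us to apply Theorem 5 with $\varepsilon=C_2R/(rK^{2/r})$. By (1), $9\varepsilon\log K\le5C_2R$. Since also $3\le6R$, we obtain
$$T\le256(7+5C_2)\,R\,(8\varepsilon+1).$$
If $\varepsilon\le1$, then $R=\Omega(T)$. If $\varepsilon>1$, then $T=O\big(R^2/(rK^{2/r})\big)$, so $R=\Omega(\sqrt{T\kappa})$ by (1). ∎

**Rank versus regret:** One weight gives regret $\Theta(K\sqrt T)$, and two give $\Theta(\sqrt{KT})$. Since $\kappa/(2\log K)=(e^x-1)/x$ for $x=(2\log K)/r$, the minimax rate is attainable at large horizons exactly when $r=\Omega(\log K)$. Regret $\sqrt T\,\mathrm{polylog}(K)$ is attainable exactly when $r=\Omega(\log K/\log\log K)$. Heavy tails, correlated weights and time-varying loadings improve on one Gaussian draw by at most a constant factor.

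## 4 NON-CONVEX LIPSCHITZ LOSSES

Now let the action set be $[0,1]^d$, and let the losses $f_t:[0,1]^d\to[0,1]$ be 1-Lipschitz for $\|\cdot\|_\infty$. A rank-$r$ algorithm fixes in advance nonempty compact candidate sets $\mathcal X_t\subseteq[0,1]^d$, continuous maps $b_t$ and $\Gamma_t$ on them, and the distribution of the weights. It plays
$$X_t\in\arg\max_{x\in\mathcal X_t}\Big\{Z_t(x)-\sum_{s<t}f_s(x)\Big\},\qquad Z_t(x)=b_t(x)+\langle\Gamma_t(x),\alpha_t\rangle .$$
This includes linear perturbations on the whole cube and arbitrary loadings on finite grids. Regret is measured against the whole cube.

Nearby actions can stand in for one another, so the argument of Lemma 7 no longer controls every deficit. We therefore track the *magnitude*
$$\max_t\ \mathbb E\big[\max_{\mathcal X_t}Z_t-\min_{\mathcal X_t}Z_t\big].$$
For a fixed perturbation, this is the penalty term in the usual be-the-leader analysis.

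**Theorem 10 (Rank, Magnitude and Regret).** *Let $1\le r\le d$ and $M,T\ge1$. There are constants $c_d,C_d>0$, depending only on $d$, such that:*

*(a) Every rank-$r$ algorithm of magnitude at most $M$ has regret at least $c_d\big(\sqrt T+TM^{-r/(2d-r)}\big)$.*

*(b) If $M\le T^{1-r/(2d)}$, some rank-$r$ algorithm of magnitude at most $M$ has regret at most $C_d\,TM^{-r/(2d-r)}$.*

The proof is in Appendix B. Comparing the magnitude with $M=T^{1-r/(2d)}$ gives the following.

**Corollary 11.** *For $r\le d$, the infimum of regret plus magnitude over rank-$r$ algorithms is $\Theta_d(T^{1-r/(2d)})$. Hence $d$ weights are necessary and sufficient for both to be $O(\sqrt T)$.*

## 5 CONCLUSION

We determined, up to universal constants, the regret of FTPL when $K$ experts share $r$ random weights. We also obtained a tight trade-off between rank, magnitude and regret for non-convex Lipschitz losses, for magnitudes up to $T^{1-r/(2d)}$.

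Two ranges remain open. For experts with $T<\bar r^2\kappa$, our lower bound is within a factor $O(\bar r)$ of the upper bound $\min\{T,\sqrt{10T\kappa}\}$. For Lipschitz losses with $r<d$ and $M>T^{1-r/(2d)}$, we do not know whether Theorem 10(a) is tight.

## A STANDARD FACTS

**Fact A (Experts lower bound; see [8, 15]).** There is a universal constant $c'>0$ such that every online algorithm for $K\ge2$ experts has regret at least $c'\min\{T,\sqrt{T\log K}\}$.

**Fact B (Gumbel variables).** Let $\zeta_1,\dots,\zeta_K$ be independent standard Gumbel variables. Coordinate $i$ maximizes $y+\varepsilon\zeta$ with probability $e^{y(i)/\varepsilon}/\sum_je^{y(j)/\varepsilon}$. Moreover,
$$\mathbb E[\max_i\zeta_i-\min_i\zeta_i]\le2\log K+1.$$
Indeed, the maximum has mean $\log K$ plus Euler's constant, and Jensen's inequality gives $\mathbb E[-\min_i\zeta_i]\le\log\sum_i\mathbb Ee^{-\zeta_i}=\log K$.

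**Fact C (Barycentric spanners [5]).** Every finite family in $\mathbb R^n$ has a subfamily of at most $n$ vectors such that each member of the family is a linear combination of them with coefficients in $[-1,1]$.

**Fact D (Milman's ellipsoid [13]; see [16, Chapter 7]).** There is a universal constant $C_M\ge1$ with the following property. For every origin-symmetric convex body $Q\subset\mathbb R^r$, there is an invertible linear map $A$ such that each of $AQ$ and $A^{-\top}Q^\circ$ is covered by at most $C_M^r$ Euclidean unit balls.

## B PROOF OF THEOREM 10

### B.1 LOWER BOUND

**Reduction to experts.** Let $\delta\le1/3$, and let $x_1,\dots,x_K\in[0,1]^d$ have pairwise $\ell_\infty$ distances at least $3\delta$. Given $\ell_t\in[0,1]^K$, define
$$f_t(x)=\min\Big\{2\delta,\ \min_i\big[\delta\ell_t(i)+\|x-x_i\|_\infty\big]\Big\}.$$
This function is 1-Lipschitz and takes values in $[0,1]$. On the closed ball $U_i$ of radius $\delta$ around $x_i$, it equals $\delta\ell_t(i)+\|x-x_i\|_\infty$. Outside these balls it is at least $\delta$. Put
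$$Y_t(i)=\delta^{-1}\max_{x\in U_i\cap\mathcal X_t}\big\{Z_t(x)-(t-1)\|x-x_i\|_\infty\big\},$$
with value $-\infty$ for an empty intersection. If all intersections are empty, put $Y_t=(0,-\infty,\dots,-\infty)$. These vectors do not depend on the losses.

If $X_t\in U_i$, then $i$ maximizes $Y_t-L_{t-1}$, and we set $I_t=i$. If $X_t$ lies in no ball, let $I_t$ be any maximizer. In both cases $f_t(X_t)\ge\delta\ell_t(I_t)$, while $f_t(x_i)=\delta\ell_t(i)$. The regret is therefore at least $\delta$ times the regret of this algorithm for experts. Taking $K=2$ and $\delta=1/3$, Fact A gives the lower bound $\Omega(\sqrt T)$.

**Confinement.** Now set
$$a=(60C_0)^{-2},\qquad\delta=aM^{-r/(2d-r)}.$$
Take the centers on a grid of spacing $3\delta$, so that $4\le(3\delta)^{-d}\le K\le\delta^{-d}$. We show that every round is 1-confined. If all intersections are empty, the set $J=\{1\}$ works.

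Otherwise, regard $Y_t(i)$ as a function $Y_i(\alpha)$ of the weights. Let $\mathcal A$ be the set of weights for which $\max Z_t-\min Z_t\le8M$. By Markov's inequality, it has probability at least $7/8$. Fix $L$, and let $J$ consist of the experts that are 1-dominant in $Y(\alpha)-L$ for some $\alpha\in\mathcal A$.

For $i\in J$, choose such a weight $\alpha^{(i)}$ and a point $y_i$ that attains the maximum defining $Y_i(\alpha^{(i)})$. Put $\gamma_i=\Gamma_t(y_i)/\delta$ and
$$m_{ij}=\big(Y_i(\alpha^{(i)})-L(i)\big)-\big(Y_j(\alpha^{(i)})-L(j)\big).$$
We check the conditions of Lemma 6.

1. The number $\delta\langle\alpha^{(i)}-\alpha^{(j)},\gamma_k-\gamma_l\rangle$ is the difference between the values of $Z_t(y_k)-Z_t(y_l)$ at two weights in $\mathcal A$. Thus condition 1 holds with $W=16M/\delta$.
2. Evaluating at $y_j$ gives $Y_j(\alpha^{(i)})\ge Y_j(\alpha^{(j)})+\langle\gamma_j,\alpha^{(i)}-\alpha^{(j)}\rangle$. Adding the same inequality with $i$ and $j$ exchanged gives condition 2.
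3. Condition 3 follows from dominance.

Since $M/\delta\ge1$ and $r\le d$, the lemma yields
$$|J|\le(5C_0)^r(M/\delta)^{r/2}=(5C_0)^ra^{d-r/2}\delta^{-d}\le(15C_0\sqrt a)^dK\le K/4 .$$

**Conclusion.** By Theorem 5, the regret is at least
$$\delta\big(T/2304-9d\log(1/\delta)-3\big).$$
Suppose that $TM^{-r/(2d-r)}\ge\sqrt T$. Then $1/\delta\le\sqrt T/a$, so the last display is at least $\delta T/4608$ once $T$ exceeds a constant $T_0(d)\ge1$. In all remaining cases, $TM^{-r/(2d-r)}\le\sqrt{T_0(d)\,T}$, and the $\Omega(\sqrt T)$ bound suffices. This proves (a). ∎

### B.2 UPPER BOUND

**Lemma 12 (Folding a Grid).** *Let $n\ge2$ be a power of two, let $r\le d$, and let $\mathcal X=\{0,1/n,\dots,(n-1)/n\}^d$. There is a map $\Gamma:\mathcal X\to\mathbb R^r$ such that, for all $x,y\in\mathcal X$,*
$$\|\Gamma(x)-\Gamma(y)\|_2\ge\|x-y\|_\infty,\qquad\|\Gamma(x)\|_2=O_d(n^{d/r-1}).$$

*Proof.* For $r=d$, use the identity. Assume that $r<d$, and put $\lambda=2^{r/d}<2$.

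We interleave the binary digits of the integer vector $nx$. For $0\le k<d$, let $\beta_{jd+k}(x)$ be the coefficient of $2^j$ in its coordinate $k$. Define
$$w_s=4\lambda^s+\sum_{s'<s}w_{s'},\qquad\Gamma(x)_l=\frac1n\sum_{s\ge0}w_s\,\beta_{sr+l}(x)\quad(0\le l<r).$$

Let $q=sr+l$ be the largest index at which the digits of $x$ and $y$ differ. Then
$$n\|x-y\|_\infty\le2^{\lfloor q/d\rfloor+1}\le4\lambda^s=w_s-\sum_{s'<s}w_{s'}\le n\,|\Gamma(x)_l-\Gamma(y)_l|.$$
This proves the first claim.

By induction, $\sum_{s'<s}w_{s'}=4(2^s-\lambda^s)/(2-\lambda)$. Only the terms with $s<\lceil(d/r)\log_2n\rceil$ contribute to $\Gamma$. Each coordinate therefore lies between 0 and $8n^{d/r-1}/(2-\lambda)$. ∎

To prove (b), choose a power of two $n$ with
$$M^{r/(2d-r)}<n\le2M^{r/(2d-r)}.$$
Run Algorithm 1 on the grid, with the loadings of Lemma 12. Theorem 2 applies with $w=O_d(n^{d/r-1})$. Take $\eta=M/(2w)$, so that the magnitude is at most $2\eta w=M$.

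Every point of the cube is within $1/n$ of the grid, so the regret is at most
$$\frac M2+\frac{Tw^2}M+\frac Tn .$$
Since $n^{2d/r-1}=O_d(M)$, the last two terms are $O_d(T/n)=O_d(TM^{-r/(2d-r)})$. The assumption $M\le T^{1-r/(2d)}$ is equivalent to $M\le TM^{-r/(2d-r)}$, which bounds the first term. ∎
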